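# Tight Sample Complexity for Single-Loop Actor–Critic with Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the guarantee of Hamza and Chen for single-loop actor–critic with an importance-sampling critic can be improved. Let $H$ be the effective horizon, $m$ the number of actions, and $N$ a bound on the hitting times of the behavior chain. We take a uniform behavior policy and zero temperature, and work at high accuracy with $N$ at least a fixed power of $mH\log(1/\epsilon)$. For every ratio $C_r$ of actor to critic stepsize, the last iterate needs $\tilde\Omega(mH^5\max\{HN,1/C_r\}\epsilon^{-2})$ samples to be $\epsilon$-optimal. A full actor step attains $\tilde O(mH^6N\epsilon^{-2})$. The optimal horizon exponent is therefore six, where the known bound has fifteen. The small-gain condition behind that bound forces an exponent of at least nine. It is also unnecessary: we prove an $\tilde O(\epsilon^{-2})$ guarantee at every $C_r\le1$, with optimal dependence on everything except $H$.

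The main step of the lower bound is a three-state example in which critic noise holds a slow actor at a suboptimal mixed policy for the entire run.

## 1 Introduction

Hamza and Chen [1] study an actor–critic method that makes one policy update and one temporal-difference (TD) update per transition of an off-policy trajectory. Under irreducibility alone, they show that its last iterate is $\epsilon$-optimal after $\tilde O(\epsilon^{-2})$ samples. Their small-gain argument requires the ratio $C_r$ of the actor stepsize to the critic stepsize to lie below a threshold $\tilde C_r$. With the importance-sampling (IS) critic, their bound grows like $H^{15}$, where $H=(1-\gamma)^{-1}$. They expect this dependence to be loose.

The information-theoretic exponent is three [2], but this does not tell us what their algorithm can achieve. We therefore ask: *How much of the gap can a better analysis or tuning remove, and what does the restriction on $C_r$ cost?*

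### 1.1 Main Contributions

- **A Lower Bound at Every Stepsize Ratio.** Theorem 1 shows that the horizon exponent is at least six. If $C_r\le\tilde C_r$, it is at least nine. The hard instances have three states.

- **Matching Upper Bounds.** Theorem 2 attains the lower bound in all parameters, up to logarithms, with actor stepsize one. Theorem 3 removes the threshold $\tilde C_r$ and shows that the dependence on $C_r$ in the lower bound is exact.

- **Technical Contributions.** With stepsize $\alpha$, the IS critic fluctuates on the scale $\sigma=\sqrt{mH^3\alpha}$. We let a self-loop compete with an action that carries this fluctuation. A slow actor never commits to a loop that is better by almost $\sigma$ per step. A fast actor sometimes commits to a loop that is worse by that amount. Either mistake costs about $H\sigma$.

### 1.2 Related Literature

**Single-Loop Methods.** Besides [1], the closest results concern policy mirror descent with a TD critic [6, 7]. Their stochastic guarantees use a batch of transitions per update. The actor studied here is the conservative update of Kakade and Langford [8].

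**Algorithm-Specific Lower Bounds.** Li et al. [3] proved that the horizon exponent of $Q$-learning for estimating $Q^*$ is four, and Peng [4] sharpened the transient term using hitting times. As in [3], we first show that the stepsizes cannot be small and then exploit the resulting noise. Xi and Xie [5] give a tight lower bound for the last greedy policy of fitted $Q$-iteration with function approximation. These results involve neither an incremental actor nor an IS critic.

**Ideas Used Here.** Our trap is a noise-induced analogue of the multiple fixed points of the Boltzmann operator [9]. Subtracting a filtered noise process is due to Tsitsiklis [11]. Theorem 2 uses the residual bound of Williams and Baird [12] and treats the iterate as a function of independent inputs, as Wang [15] does for $Q$-learning. Theorem 3 rests on a noise-tolerant version of the monotonicity argument for optimistic policy iteration [10].

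**In summary,** the bounds compare as follows. Here $n$ is the number of states and $d\ge1/N$ is the smallest stationary state–action probability. Logarithms and the mixing factor of [1] are omitted.

| Result | Tuning | Samples $\times\,\epsilon^2$ |
|---|---|---|
| Upper bound [1] | $C_r=\tilde C_r$ | $n^3m^5H^{15}d^{-5}$ |
| Lower bound, Corollary 1 | $C_r\le\tilde C_r$ | $m^2H^9N$ |
| Lower bound, Theorem 1 | any $C_r$ | $mH^5\max\{HN,1/C_r\}$ |
| Upper bound, Theorem 2 | actor step $1$ | $mH^6/d$ |
| Upper bound, Theorem 3 | any $C_r\le1$ | $mH^{11}\max\{1/d,1/C_r\}$ |

### 1.3 Preliminaries

Consider a finite Markov decision process (MDP) with $m\ge2$ actions, rewards $\mathcal R(s,a)\in[0,1]$ and discount factor $\gamma$. Write $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$. The Bellman operators are $\mathcal H_\pi Q=\mathcal R+\gamma P_\pi Q$ and $\mathcal HQ=\max_\pi\mathcal H_\pi Q$, with fixed points $Q^\pi$ and $Q^*$. The corresponding state values are $V^\pi$ and $V^*$. Norms are sup norms, and vector inequalities are entrywise.

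The behavior policy is uniform. Let $X_t=(S_t,A_t)$ have stationary law $\mu$, and put $D=\operatorname{diag}(\mu)$ and $d=\min_x\mu(x)$.

Let $\mathfrak M(\gamma,m,N)$ be the class of MDPs in which every expected hitting or return time of $\{X_t\}$ is at most $N$. Every MDP satisfying the irreducibility assumption of [1] belongs to such a class. Kac's formula gives $d\ge1/N$, so there are at most $N$ state–action pairs.

## 2 Main Results

### 2.1 Algorithm

We study Algorithm 1 of [1] with the IS critic at zero temperature, where the bound of [1] is strongest. Start from $Q_0=0$ and the uniform policy $\pi_0$. Let $\tilde\pi_t$ be the deterministic greedy policy of $Q_t$, with ties going to the lowest index. Then

$$
\begin{aligned}
\pi_{t+1}&=(1-\omega_t)\pi_t+\omega_t\tilde\pi_t,\\
Q_{t+1}(X_t)&=(1-\alpha_t)Q_t(X_t)+\alpha_t\big[\mathcal R(X_t)+\gamma m\,\pi_{t+1}(A_{t+1}|S_{t+1})\,Q_t(X_{t+1})\big],
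\end{aligned}
$$

and the other entries of $Q_t$ are unchanged.

A *schedule* consists of a positive nonincreasing sequence $\alpha_t$ for which $t\alpha_t$ is nondecreasing, together with $\omega_t=\min\{1,C_r\alpha_t\}$ for some $C_r\in(0,\infty]$. This includes all the sequences $\alpha/(t+h)^\eta$, $\eta\in[0,1]$, used in [1]. The schedule may depend on $\gamma,m,N$ and the sample budget $T$.

### 2.2 Convergence Rates

Put $L=\log(NT)$, and let $C_0$ be a sufficiently large absolute constant.

**Theorem 1.** *Let $\gamma\ge7/8$, $m\ge3$ and $N\ge(HmL)^{C_0}$. For every schedule with $\alpha_0\le N^{-C_0}$, there are a three-state MDP in $\mathfrak M(\gamma,m,N)$ and an initial state for which*

$$
\mathbb E\|Q^*-Q^{\pi_T}\|\ge L^{-10}\min\left\{\frac1N,\ \sqrt{\frac{mH^5\max\{HN,1/C_r\}}{T}}\right\}.
$$

The analysis in [1] also requires polynomially small initial stepsizes, although with a milder polynomial. For the upper bounds, fix any MDP in $\mathfrak M(\gamma,m,N)$ and any $\bar d\in[1/N,d]$.

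**Theorem 2.** *If $T\ge(NHL)^{C_0}$, $\omega_t\equiv1$ and $\alpha_t\equiv HL^3/(\bar dT)$, then*

$$\mathbb E\|Q^*-Q^{\pi_T}\|\le L^4\sqrt{mH^6/(\bar dT)}.$$

**Theorem 3.** *Let $C_r\in(0,1]$ and $\kappa=\min\{\bar d,C_r\}$. If $T\ge(NHL/C_r)^{C_0}$, $\alpha_t\equiv HL^5/(\kappa T)$ and $\omega_t=C_r\alpha_t$, then*

$$\mathbb E\|Q^*-Q^{\pi_T}\|\le L^4\sqrt{mH^{11}/(\kappa T)}.$$

**Corollary 1.** *Let $\gamma\ge7/8$, $m\ge3$, $\epsilon\le N^{-C_1}$ and $N\ge(Hm\log(1/\epsilon))^{C_1}$ for a large absolute constant $C_1$. Consider the smallest $T$ for which some schedule with $\alpha_0\le N^{-C_0}$ has expected error at most $\epsilon$ throughout $\mathfrak M(\gamma,m,N)$.*

1. *With $C_r$ unrestricted, it is $\tilde\Theta(mH^6N\epsilon^{-2})$.*
2. *For fixed $\gamma$, a given $C_r\le1$ and $\epsilon\le(C_r/N)^{C_1}$, it is $\tilde\Theta(m\max\{N,1/C_r\}\epsilon^{-2})$.*
3. *If $C_r\le\tilde C_r$ is required throughout the class, it is $\tilde\Omega(m^2H^9N\epsilon^{-2})$.*

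*Proof.* The first two parts follow from Theorems 1–3 with $\bar d=1/N$. The threshold in [1] is $\tilde C_r=(1-\gamma)^3(1-\gamma_c)\nu_{\min}/20$, where $\gamma_c^2=1-d/H$ and $\nu_{\min}\le1/m$. Hence $\tilde C_r\le d/(20mH^4)$. The class contains an MDP with $d=O(1/N)$ (Section 2.3.2), so Theorem 1 gives the third part. ∎

### 2.3 Proof of Theorem 1

We use the following conventions in all proofs. The letters $c,C$ denote absolute constants, and $C_0$ is chosen after them, so $L$ may be assumed large. Put $\Lambda=NHL$, or $\Lambda=NHL/C_r$ in Theorem 3, and write $a\preceq b$ for $a\le\Lambda^Cb$. All three theorems have $\alpha_0\le\Lambda^{-C_0/2}$, so a fixed positive power of a stepsize absorbs any factor hidden by $\preceq$.

A quantity is *negligible* if it is at most $Ce^{-cL^2}$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is negligible. This property survives intersections of polynomially many events in $NT$. Let $\mathcal F_t=\sigma(X_0,\dots,X_t)$. By Markov's inequality, such events also have overwhelming conditional probability given $\mathcal F_t$, outside a negligible set of *exceptional histories*.

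#### 2.3.1 Analysis of the Critic

Let $J_t$ be the coordinate projection onto $X_t$. The critic update is

$$Q_{t+1}=Q_t+\alpha_tJ_t(\mathcal H_{\pi_{t+1}}Q_t-Q_t)+\alpha_t\xi_t,$$

where $\xi_t$ is a martingale difference supported on $X_t$. We set $\xi_t=0$ whenever $\|Q_t\|>2H$. By Lemma 1 below, w.o.p. this changes nothing. Then $\|\xi_t\|\le2mH$, and its conditional variance is at most $4mH^2$.

Define the filtered noise by $W^v_v=0$ and $W^v_{t+1}=(I-\alpha_tJ_t)W^v_t+\alpha_t\xi_t$. Lemmas 1–4 are proved in Appendix A.

**Lemma 1.** *Let $\ell=\lceil CN^4L^2\rceil$. The following hold w.o.p.*

1. *In every interval $I\subseteq[0,T+\ell]$, the number of visits to each $x$ is within $CNL\sqrt{|I|}$ of $\mu(x)|I|$. It is within a factor two of $\mu(x)|I|$ if $|I|\ge\ell$.*
2. *$\|W^v_t\|\le2mHL\sqrt{\alpha_v}$ for $v\le t\le T$.*
3. *$0\le Q_t\le Q^*+CmH^2L\sqrt{\alpha_0}\le2H$ for $t\le T$.*

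Suppose $t\le T$ satisfies $t\alpha_t\ge32HL^2/d$. Its *window* is $[t_0,t]$, where

$$\alpha=\alpha_t,\qquad w=\lceil HL^2/(d\alpha)\rceil,\qquad t_0=t-8w\ge t/2.$$

On the window we have $1/T\le\alpha\le\alpha_u\le2\alpha$. Put $\sigma_t=\sqrt{mH^3\alpha_t}$.

**Lemma 2.** *Let $E_u$ be indexed by a set of pairs. Suppose that only coordinate $X_u$ can change at step $u$, and that for some $\beta\ge0$,*

$$E_{u+1}(X_u)\le(1-\alpha_u)E_u(X_u)+\alpha_u\big[(1-\tfrac1{2H})\|E_u^+\|+\beta\big].$$

*Then $(\|E_u^+\|-2H\beta)^+$ is nonincreasing. On the event of Lemma 1, it is multiplied by a negligible factor over any $w$ consecutive steps of a window.*

Let $\mathcal T$ be $\mathcal H$, or $\mathcal H_\pi$ for an $\mathcal F_{t_0}$-measurable policy $\pi$. Denote its fixed point by $Q^\circ$. Starting from $\hat Q_{t_0}=U_{t_0}=Q^\circ$, define

$$
\hat Q_{u+1}=\hat Q_u+\alpha_uJ_u(\mathcal T\hat Q_u-\hat Q_u)+\alpha_u\xi_u,\qquad
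U_{u+1}=U_u+\alpha_uD(\mathcal TU_u-U_u)+\alpha_u\xi_u.
$$

The noise cancels from $F_u=Q_u-\hat Q_u$:

$$F_{u+1}(X_u)=(1-\alpha_u)F_u(X_u)+\alpha_u(\mathcal H_{\pi_{u+1}}Q_u-\mathcal T\hat Q_u)(X_u).\tag{1}$$

**Lemma 3.** *The following hold w.o.p. throughout a window.*

1. *$\|\hat Q_u-Q^\circ\|\le CmH^2L\sqrt\alpha$ and $\|\hat Q_u-U_u\|\preceq\alpha^{3/4}$.*
2. *If $\mathcal T=\mathcal H_\pi$, then $Z_u:=U_u-Q^\pi$ satisfies $\|Z_u\|\le CL\sigma_t$.*

#### 2.3.2 The Stepsizes Cannot Be Small

**Proposition 1.** *Either some three-state MDP in the class has expected error at least $c/N$, or*

$$T\alpha_T\ge c\max\{HN,1/C_r\}/L.\tag{2}$$

*Proof.* Use states $\mathsf o,\mathsf b,\mathsf z$ and start at $\mathsf o$.

- At $\mathsf o$, action $m$ pays $0$ and moves to $\mathsf b$. The others pay $1$ and move to $\mathsf z$.
- At $\mathsf b$, action $1$ pays $8/H$ and stays. The others pay $0$ and move to $\mathsf z$.
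- At $\mathsf z$, every action pays $0$, moves to each of $\mathsf o,\mathsf b$ with probability $\theta=Cm/N$, and otherwise stays.

This MDP is in the class. Pairs at $\mathsf o$ and $\mathsf b$ have frequency $\Theta(1/N)$, and $V^*(\mathsf z)\le2\theta H^2\le10^{-3}$. Action $m$ is better than the others at $\mathsf o$ by at least $5$. Hence $\pi_T(m|\mathsf o)\le2/3$ causes an error of at least $c/N$ at the pairs of $\mathsf z$. This happens whenever $\sum_{t<T}\omega_t\le1/2$.

Let $s_t=\sum_{u<t}\alpha_u$, and let $s_t(x)$ be the part of this sum collected at visits to $x$. Suppose $s_T\le c_0HN$ for a small absolute $c_0$. We show that $m$ is never greedy at $\mathsf o$, provided that Lemma 1 holds and $A_0\ne m$. These two events hold together with probability at least $1/2$.

First let $t\ge1$ and $s_t\le1/(8m\ell)$. Induction gives $\|Q_t\|\le2s_t$, so $Q_t(\mathsf o,m)\le2ms_t^2\le s_t/(4\ell)$. Visits to $X_0$ are at most $\ell$ steps apart, so $s_t(X_0)\ge s_t/\ell$. Thus $Q_t(X_0)\ge1-e^{-s_t/\ell}\ge s_t/(2\ell)$.

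Now let $s_t>1/(8m\ell)$. Grouping time into blocks of length $\ell$ gives $\mu(x)s_t/3\le s_t(x)\le3\mu(x)s_t$. By Lemma 1, $Q_u(\mathsf b,a)\le0.002$ for $a\ne1$ and all $u\le T$. Consequently, $\max\{(Q_u-W_u^0)(\mathsf b,1),0.002\}$ grows by at most $9\alpha_u/H$ per visit to $(\mathsf b,1)$. For small $c_0$, all entries at $\mathsf b$ therefore stay below $0.01$. With $\lambda=\mu(\mathsf o,1)$,

$$Q_t(\mathsf o,m)\le0.01\min\{1,3\lambda s_t\}+\|W^0_t\|<1-e^{-\lambda s_t/3}\le Q_t(\mathsf o,1).$$

Thus the error is at least $c/N$ unless $s_T\ge c\max\{HN,1/C_r\}$. Since $s_T\le\alpha_0+T\alpha_T(1+\log T)$, this gives (2). ∎

#### 2.3.3 The Hard Instance

Assume (2) from now on. For $\theta\le H^{-5}$, $\zeta\in\{1/12,1\}$ and $|\Delta|\le1/2$, define the following MDP.

| State | Action | Reward | Next state |
|---|---|---|---|
| $\mathsf o$ | $1$ (go) | $1/2$ | $\mathsf b$ |
| $\mathsf o$ | $2$ (stay) | $1/2+\Delta$ | $\mathsf o$ |
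| $\mathsf o$ | others | $0$ | $\mathsf z$ |
| $\mathsf b$ | $1$ | $1/2$ | $\mathsf b$ |
| $\mathsf b$ | others | $(1-\zeta)/2$ | $\mathsf z$ with probability $\zeta$, otherwise $\mathsf b$ |
| $\mathsf z$ | all | $0$ | $\mathsf o,\mathsf b$ with probabilities $\theta,H\theta$, otherwise $\mathsf z$ |

We call the actions labeled "others" *exits*. By the balance equations, each pair at $\mathsf o$ has frequency $d=\Theta(\theta/m)$, and each pair at $\mathsf b$ has frequency $\Theta(Hd)$. Hitting times are $O(m/\theta)$, so the instances below belong to the class. Also $V^*(\mathsf z)\le H^2(H+1)\theta\le1/32$.

Write

$$g_u=Q_u(\mathsf o,2)-Q_u(\mathsf o,1),\qquad Y_u=Z_u(\mathsf o,2)-Z_u(\mathsf o,1),\qquad p_u=\pi_u(2|\mathsf o).$$

The next lemma shows that the IS noise accumulated at $\mathsf b$ reaches the decision at $\mathsf o$.

**Lemma 4.** *Take $\mathcal T=\mathcal H_\pi$ and condition on a nonexceptional history $\mathcal F_{t_0}$ with $\pi(1|\mathsf b)\ge1-1/H$. Suppose that w.o.p., during the last $2w$ steps of the window, action $1$ is greedy at $\mathsf b$, $\pi_{u+1}(1|\mathsf b)\ge7/8$ and $Q_u(\mathsf b,1)\ge H/5$. Then for each $v\in[t-w,t]$, each of the events $Y_v\ge c\sigma_t/L$ and $Y_v\le-c\sigma_t/L$ has conditional probability at least $c/L^2$.*

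Put $\Gamma=HmL$. We distinguish two ranges of $C_r$.

#### 2.3.4 Analysis of a Slow Actor

**Proposition 2.** *If $C_r\le\Gamma^{-20}$, take $\theta=H^{-5}$, $\zeta=1/12$ and $\Delta=\sigma_T/L^6$. Then w.o.p. $1-p_t\ge L^{-3}$ for all $t\le T$, and $\|Q^*-Q^{\pi_T}\|\ge cH\sigma_T/L^9$.*

*Proof.* Let $\rho=\Gamma^{-13}$ and $\Pi_t=\prod_{u<t}(1-\omega_u)$. Let $t_1$ be the first time that has a window. By (2), $t_1\le T$, and every later time also has a window. The sum of the $\omega_u$ over any window, or over $[0,t_1)$, is at most $CC_rHL^3/d\le\rho$.

Fix $t\ge t_1$ and take $\mathcal T=\mathcal H_\pi$ with $\pi=\pi_{t_0}$. On the window, $\pi_{u+1}$ is within $2\rho$ of $\pi$ in $\ell_1$ distance at every state.

**Step 1: The exits fade out.** Equation (1) and Lemmas 2 and 3 give

$$\|Q_u-Q^\pi\|\le C\rho H^2+CmH^2L\sqrt\alpha\le0.01\qquad(u\ge t_0+w).\tag{3}$$

Put $G=Q^\pi(\mathsf o,1)-\gamma V^\pi(\mathsf z)\in[15/32,H]$. Under $Q^\pi$, action $1$ beats the exits by $G$ at $\mathsf o$ and by $G/12>0.02$ at $\mathsf b$. So no exit is greedy from time $t_1$ on. Let $f_{\mathsf o}(u)$ and $f_{\mathsf b}(u)$ be the total weights that $\pi_u$ gives to the exits. It follows that

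$$f_{\mathsf o}(u)\ge\Pi_u/3,\qquad f_{\mathsf o}(u),\,f_{\mathsf b}(u)\le2\Pi_u\qquad(u\le T).$$

Moreover, these weights change by at most $2\rho\Pi_{t_0}$ during the window.

**Step 2: The advantage of staying is below the noise.** Let $a=Q^\pi(\mathsf o,2)-Q^\pi(\mathsf o,1)$, and evaluate all weights at $t_0$. Since $Q^\pi(\mathsf b,1)=Q^\pi(\mathsf o,1)$,

$$a=\Delta+\gamma\big(V^\pi(\mathsf o)-V^\pi(\mathsf b)\big)=\Delta+\gamma\big[p_{t_0}a-(f_{\mathsf o}-f_{\mathsf b}/12)G\big].$$

If $1-p_{t_0}\ge L^{-3}$, this implies $a\le L^3\Delta-\Pi_{t_0}/15$.

To sharpen (3), split $Q_u=F_u+(\hat Q_u-Q^\pi)+Q^\pi$. All actions at $\mathsf z$ have the same value under $Q^\pi$, so

$$\|(\pi_{u+1}-\pi)Q_u\|\le2\rho\|F_u\|+C\rho\big(mH^2L\sqrt\alpha+|a|+H\Pi_{t_0}\big).$$

Since $\gamma+2\rho\le1-1/(2H)$, Lemma 2 applies to $|F_u|$. Together with Lemma 3, it gives

$$g_t\le Y_t+a+|a|/2+\Pi_{t_0}/100+\sigma_t/L^3\le Y_t-\Pi_{t_0}/50+3\sigma_t/L^3.$$

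If $\Pi_{t_0}\ge1/(2H)$, the right-hand side is negative w.o.p. by Lemma 3. Otherwise $f_{\mathsf b}\le1/H$ on the window, and hence $Q^\pi(\mathsf b,1)\ge H/4$. By (3), Lemma 4 then applies. In both cases,

$$\mathbb P(g_t<0\mid\mathcal F_{t_0})\ge c/L^2\tag{4}$$

on every nonexceptional history with $1-p_{t_0}\ge L^{-3}$.

**Step 3: The actor remains trapped.** Set $I_t=1$ if $t<t_1$, if the history at the start $t_0$ of its window is exceptional, or if $1-p_{t_0}<L^{-3}$. Otherwise set $I_t=\mathbf 1\{g_t<0\}$.

Partition time into consecutive blocks of $\omega$-mass in $[\rho,2\rho]$, allowing a smaller last block. The window of $t$ starts in the block of $t$ or in the preceding block. By (4), $I_t$ has conditional mean at least $c/L^2$ given the history at the start of the preceding block.

Fix $v\le T$ and put $k_t=\omega_t\prod_{t<u<v}(1-\omega_u)$. These weights sum to $1-\Pi_v$, and each block carries at most $2\rho$. Apply Azuma's inequality separately to the even and the odd blocks. W.o.p., for all $v\le T$,

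$$\sum_{t<v}k_tI_t\ge cL^{-2}(1-\Pi_v)-CL\sqrt\rho.$$

If $1-p_u\ge L^{-3}$ for all $u<v$, then

$$1-p_v\ge\tfrac23\Pi_v+\sum_{t<v}k_tI_t-\rho\ge L^{-3}.$$

Induction proves the first claim.

Every reward except that of staying is at most $1/2$. Hence $V^{\pi_T}(\mathsf o)\le H(1/2+p_T\Delta)$, whereas $V^*(\mathsf o)=H(1/2+\Delta)$. The error at $(\mathsf o,2)$ is therefore at least $\gamma H\Delta/L^3$. ∎

#### 2.3.5 Analysis of a Fast Actor

**Proposition 3.** *If $C_r>\Gamma^{-20}$, take $\theta=\Gamma^{-50}$, $\zeta=1$ and $\Delta=-\sigma_T/L^3$. Then $\mathbb E\|Q^*-Q^{\pi_T}\|\ge cH\sigma_T/L^5$.*

*Proof.* By (2), $T$ has a window. Put $k=\lceil L^2\Gamma^{20}/\alpha\rceil\le w$. Over any $k$ consecutive steps, the weight of the old policy becomes at most $e^{-L^2}$.

Let $\pi$ choose action $1$ everywhere, and take $\mathcal T=\mathcal H_\pi$. This policy is optimal, with $Q^\pi(\mathsf o,1)=Q^\pi(\mathsf b,1)=H/2$ and $Q^\pi(\mathsf o,2)=H/2+\Delta$.

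**Step 1: The value of going.** By Lemma 1, the exits have estimates at most $1/16$. The targets of $(\mathsf o,1)$ and $(\mathsf b,1)$ are at least $1/2$, so their estimates exceed $1/4$ from time $t_0+w$ on. The exits therefore have negligible weight from $t_0+2w$ on. By (1) and Lemma 2, $F_u$ is negligible on these two pairs from $t_0+3w$ on.

Both estimates are then within $\beta=CmH^2L\sqrt\alpha$ of $H/2$. Also $Q_u(\mathsf o,2)\le H/2+\beta$. To see this, apply Lemmas 2 and 3 with $\mathcal H$ in place of $\mathcal T$, using $\mathcal H_{\pi_{u+1}}Q_u\le\mathcal HQ_u$.

**Step 2: The gap falls slowly.** By these bounds, the conditional mean of an update lowers $g_u$ by at most $C\alpha\beta$. During $k$ steps, the pairs $(\mathsf o,1)$ and $(\mathsf o,2)$ collect total stepsize at most $C\alpha dk\le C\Gamma^{-28}$. Freedman's inequality (Appendix A) controls the noise, and w.o.p.

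$$g_v\ge g_u-\vartheta\quad\text{for }t_0+3w\le u\le v\le\min\{u+k,T\},\qquad\vartheta:=\sigma_T\Gamma^{-10}.\tag{5}$$

Let $u\ge t_0+4w$. If $g_u<-\vartheta$, then (5) shows that going was greedy throughout $[u-k,u]$, so $p_{u+1}$ is negligible. In all cases, therefore, $((\pi_{u+1}-\pi)Q_u)(\mathsf o)\ge-2\vartheta$. Equation (1) now gives $F_u(\mathsf o,2)\ge-3\vartheta$ from time $t_0+5w$ on.

**Step 3: The actor commits.** The preceding steps and Lemma 3 give $g_{T-k}\ge\Delta+Y_{T-k}-C\vartheta$. Step 1 verifies the hypotheses of Lemma 4. Thus $g_{T-k}>\vartheta$ with probability at least $c/L^2$.

On this event, (5) makes staying greedy throughout $[T-k,T]$, so $p_T\ge1-e^{-L^2}$. No reward exceeds $1/2$, and hence

$$V^*(\mathsf o)-V^{\pi_T}(\mathsf o)\ge\frac{|\Delta|p_T}{1-\gamma p_T}\ge\frac{H|\Delta|}2.$$

The error at $(\mathsf o,2)$ is $\gamma$ times this difference. ∎

*Proof of Theorem 1.* By Proposition 1, we may assume (2). Propositions 2 and 3 then give an expected error of at least $cL^{-9}\sqrt{mH^5\alpha_T}$. Substituting (2) completes the proof. ∎

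## 3 Conclusion

In the regime of Corollary 1, the best guarantee for this algorithm is $\tilde\Theta(mH^6N\epsilon^{-2})$. The small-gain condition is not needed for convergence, and imposing it costs at least a further factor $mH^3$, up to logarithms.

The schedule that attains exponent six has actor stepsize one. For a fixed $C_r\le1$, our bounds leave the exact power of $H$ open. They do not cover positive temperatures, nonuniform behavior policies, or the expected-TD critic of [1]. We have not optimized $C_0$ or the logarithmic factors.

## A Proofs of the Technical Lemmas

We use Freedman's inequality [14] in the following form. If a martingale $M$ starts at zero and has increments bounded by $b$, then

$$\mathbb P(|M_t|\ge r,\ \langle M\rangle_t\le v)\le2\exp\Big(-\frac{r^2}{2v+2br/3}\Big).$$

### A.1 Proofs of Lemmas 1 and 2

For Lemma 1(1), let $h(y)\le N$ be the expected time to hit $x$ from $y$, with $h(x)=0$. By Kac's formula,

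$$\mathbf 1\{X_t=x\}-\mu(x)=\mu(x)\big(\mathbb E[h(X_{t+1})\mid\mathcal F_t]-h(X_t)\big).$$

Sum over $I$ and apply Azuma's inequality.

For Lemma 1(2), put $b=2mH$ and $\eta=\pm L/(b\sqrt{\alpha_v})$. Write $W_t=W^v_t(x)$ and $a_t=\alpha_t\mathbf 1\{X_t=x\}$. Hoeffding's lemma and convexity give

$$\mathbb E[e^{\eta W_{t+1}}\mid\mathcal F_t]\le e^{(1-a_t)\eta W_t+a_tL^2/2}\le e^{\eta W_t}+e^{L^2/2}.$$

Thus $\mathbb Ee^{\eta W_t}\le(T+1)e^{L^2/2}$, and Markov's inequality gives the claim.

For Lemma 2, let $M=(\|E_u^+\|-2H\beta)^+$ at some time $u$. By induction, all later targets are at most $2H\beta+(1-1/(2H))M$. This proves monotonicity. Once every pair has collected total stepsize one, the excess is at most $(1-1/(4H))M$. By Lemma 1(1), this takes at most $\lceil2/(d\alpha)\rceil$ steps, and $w$ steps contain at least $cHL^2$ such periods.

For Lemma 1(3), nonnegativity is immediate. Until $\|Q_t\|$ first exceeds $2H$, the vector $Q_t-W_t^0-Q^*$ satisfies the hypothesis of Lemma 2 with $\beta=\max_t\|W_t^0\|$. It starts nonpositive. Monotonicity gives the stated bound, so $2H$ is never exceeded. ∎

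### A.2 Proof of Lemma 3

We first record two estimates.

**Averaging the visits.** Consider an interval of length $\preceq1/\alpha$ with stepsizes in $[\alpha,2\alpha]$. If $\|R_u\|\le r$ and $\|R_{u+1}-R_u\|\preceq\alpha$, then on the event of Lemma 1,

$$\Big\|\sum_u\alpha_u(J_u-D)R_u\Big\|\preceq\alpha^{1/4}r+\alpha^{3/4}.\tag{6}$$

Indeed, split the interval into $\preceq\alpha^{-1/2}$ blocks of length at most $\lceil\alpha^{-1/2}\rceil$. Within a block, the partial sums of $J_u-D$ are $\preceq\alpha^{-1/4}$. The size and the total variation of $\alpha_uR_u$ there are $\preceq\alpha r+\alpha^{3/2}$. Summation by parts gives (6).

**Perturbing the inputs.** Let $\Phi_u(Q)=Q+\alpha_uD(\mathcal TQ-Q)$. Suppose $y_{u+1}=\Phi_u(y_u)+a_u$ and $y'_{u+1}=\Phi_u(y'_u)+a'_u$ have a common starting point. With $\Sigma_u=\sum_{j<u}(a_j-a'_j)$,

$$\|y_u-y'_u\|\le(1+2H/d)\max_v\|\Sigma_v\|.\tag{7}$$

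This holds because $E_u=y_u-y'_u-\Sigma_u$ satisfies $\|E_{u+1}\|\le(1-\alpha_ud/H)\|E_u\|+2\alpha_u\|\Sigma_u\|$.

For part 1, apply Lemma 2 to $|\hat Q_u-Q^\circ-W_u^{t_0}|$ to get the first bound. Then apply (6) to $R_u=\mathcal T\hat Q_u-\hat Q_u$, for which $r\preceq\sqrt\alpha$, and use (7).

For part 2, write

$$Z_v=\sum_{u=t_0}^{v-1}\alpha_u\Psi_u\xi_u,\qquad\Psi_{v-1}=I,\qquad\Psi_{u-1}=\Psi_u\big(I-\alpha_uD(I-\gamma P_\pi)\big).$$

The matrices $\Psi_u$ are nonnegative, substochastic and $\mathcal F_{t_0}$-measurable. Since $\Psi_u\mathbf 1-\Psi_{u-1}\mathbf 1=\alpha_u\Psi_uD\mathbf 1/H$,

$$\sum_u\alpha_u\Psi_uD\mathbf 1\le H\mathbf 1.\tag{8}$$

This remains true if the policy varies from factor to factor.

Applying (6) to row $x$ of $\Psi_u$ gives $\sum_u\alpha_u\Psi_u(x,X_u)\le H+1$. The predictable variation of the sum defining $Z_v(x)$ is therefore at most $CmH^3\alpha$. Its increments are at most $4mH\alpha\le\sigma_t/L$. Freedman's inequality finishes the proof. ∎

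### A.3 Proof of Lemma 4

We bound the response at $\mathsf o$ to a unit impulse at $(\mathsf b,1)$ at time $u$. Put $\tau=d\sum_{u<j<v}\alpha_j$, and assume $\tau\le\tau_0$ for a small absolute constant $\tau_0\le1/8$. Apply the factors of $\Psi_u$ to the impulse in chronological order. All entries remain in $[0,1]$, and the following hold.

- Since $\mu(\mathsf b,1)(1-\gamma\pi(1|\mathsf b))\le Cd$, the entry at $(\mathsf b,1)$ stays at least $1-C\tau\ge1/2$.
- Every entry at $\mathsf o$ stays at most $\tau$. Hence the entry at $(\mathsf o,2)$ stays at most $\tau^2$.
- At step $j$, the entry at $(\mathsf o,1)$ increases by at least $\alpha_jd(3/8-\tau)$. It therefore ends at least $\tau/4$.

For $\tau\in[\tau_0/2,\tau_0]$, the coefficient of $\xi_u(\mathsf b,1)$ in $Y_v$ thus has magnitude at least $c\alpha$. These times lie in the last $2w$ steps, and w.o.p. they include at least $cH/\alpha$ visits to $(\mathsf b,1)$.

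At each such visit, $A_{u+1}=1$ has probability $1/m$. In that case the target exceeds its mean by at least $\gamma(7m/8-1)Q_u(\mathsf b,1)\ge cmH$. The conditional variance is therefore at least $cmH^2$.

Conditionally on $\mathcal F_{t_0}$, we obtain $\mathbb EY_v=0$ and $\mathbb EY_v^2\ge c\sigma_t^2$. By Lemma 3, $|Y_v|\le CL\sigma_t$ w.o.p., and $|Y_v|$ is always bounded by a polynomial in $NT$. Hence $\mathbb EY_v^+=\mathbb EY_v^-\ge c\sigma_t/L$. Using the upper bound on $|Y_v|$ once more gives both probability bounds. ∎

## B Proof of Theorem 2

Write $\sigma=\sqrt{mH^3\alpha}$. We show that the late iterates stay close to one deterministic vector. That vector must then have a small Bellman residual.

Here $\mathcal H_{\pi_{u+1}}Q_u=\mathcal HQ_u$. Take $\mathcal T=\mathcal H$. By (1) and Lemmas 2 and 3, w.o.p. every $t\ge T/4$ satisfies $\|Q_t-Q^*\|\preceq\sqrt\alpha$ and $\|Q_t-U_t\|\preceq\alpha^{3/4}$, where $U$ is defined on the window of $t$. Fix $t\ge T/2$, so that $t_0\ge T/4$.

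**Step 1: Independent inputs.** Define

$$\eta_u=\gamma m\,\tilde\pi_u(A_{u+1}|S_{u+1})V^*(S_{u+1})-\gamma\,\mathbb E[V^*(S_{u+1})\mid X_u].$$

The behavior policy is uniform and $\tilde\pi_u$ is deterministic. Hence the conditional law of $\eta_u$ given $\mathcal F_u$ depends only on $X_u$, whichever action is greedy.

Let $\eta_{x,i}$ be its value at the $i$th visit to $x$ from $t_0$ on. These variables are independent, and for each $x$ they are identically distributed. To verify this, take finitely many bounded positive functions $f_{x,i}$, each with mean one under the corresponding law. The product of the $f_{x,i}(\eta_{x,i})$ revealed so far is a bounded martingale. Every pair is visited infinitely often, so the full product has mean one.

Put $B=\lceil\alpha^{-1/2}\rceil$. Let $\chi_j(x)$ be the sum of the $j$th group of $\lfloor\mu(x)B\rfloor$ consecutive variables $\eta_{x,i}$, clipped to $[-b_x,b_x]$, where $b_x=LH\sqrt{m\mu(x)B}$. By Freedman's inequality, w.o.p. no clipping occurs.

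Define $U'$ like $U$, except that its only noise is $\alpha\chi_j$, added at the end of the $j$th complete block of $B$ steps. We compare the cumulative inputs of $U$ and $U'$.

- The martingale differences $\xi_u(X_u)-\eta_u$ are $\preceq\sqrt\alpha$ w.o.p., so they contribute $\preceq\alpha$.
- By Lemma 1, the numbers of variables $\eta_{x,i}$ used up to any given time differ by $\preceq\alpha^{-1/2}$. W.o.p., every sum of that many consecutive variables in the relevant range is $\preceq\alpha^{-1/4}$. This contributes $\preceq\alpha^{3/4}$.

By (7), $\|Q_t-U'_t\|\preceq\alpha^{3/4}$. The law of $U'_t$ does not depend on $t$. Let $\bar Q$ be its vector of coordinatewise medians.

**Step 2: Concentration.** We use Talagrand's inequality [13]. If $f$ is a convex function of independent variables in $[-1,1]$ and is $K$-Lipschitz in Euclidean norm, then

$$\mathbb P(|f-\operatorname{med}f|\ge r)\le4e^{-r^2/(16K^2)}.$$

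By monotonicity of the Bellman operators, $U'_t(y)$ is a maximum, over sequences of policies, of affine functions of the variables $\chi_j(x)/b_x$. It is therefore convex in them. The coefficients are $\alpha b_x\Psi_{u_j}(y,x)$, where $u_j$ is the last step of block $j$.

For $u$ in that block, $\Psi_u\ge(1-\alpha)^B\Psi_{u_j}\ge\Psi_{u_j}/2$. By (8), the squared coefficients sum to at most

$$\alpha L^2mH^2\sum_{j,x}\alpha B\mu(x)\Psi_{u_j}(y,x)\le2L^2\sigma^2.$$

Thus, w.o.p., $\|Q_t-\bar Q\|\le\delta:=CL^2\sigma$ for all $t\in[T/2,T]$.

**Step 3: The residual.** Sum the updates of $x$ over its $n_x\ge\mu(x)T/5$ visits in $[T/2,T)$. Freedman's inequality bounds the noise, and we obtain

$$|(\mathcal H\bar Q-\bar Q)(x)|\le2\delta+\frac{2\delta}{\alpha n_x}+CLH\sqrt{\frac m{\mu(x)T}}\le C\delta.$$

Hence $\|\mathcal HQ_{T-1}-Q_{T-1}\|\le C\delta$. Since $\pi_T$ is greedy for $Q_{T-1}$, contraction places both $Q^*$ and $Q^{\pi_T}$ within $CH\delta$ of $Q_{T-1}$. The failure event contributes a negligible amount to the expectation. Substituting $\alpha$ proves the theorem. ∎

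## C Proof of Theorem 3

Write $\omega=C_r\alpha$. The following deterministic statement replaces the small-gain condition. Its proof bounds how far the critic can fall over an interval, and places no limit on how fast it can rise.

**Proposition 4.** *Suppose that $0\le Q_t,U_t\le2H$ on $[t_0,T]$ and that*

$$U_{t+1}=U_t+\alpha D(\mathcal H_{\pi_{t+1}}Q_t-U_t),\qquad\|Q_t-U_t\|\le\delta,$$

*where $\delta\ge\sqrt\alpha$. Then for $t\ge t_0+CHL^4/(\alpha\kappa)$,*

$$\|Q_t-Q^*\|+\|V^*-\pi_tQ^*\|\le CH^3\delta.$$

*Proof.* **Step 1: Approximate monotonicity.** Put $\phi(h)=1+2H\omega h$ and $V_t=\pi_{t+1}U_t$, and define

$$\beta_t=\max_{t\le u\le v\le T}\ \max_x\frac{U_u(x)-U_v(x)}{\phi(v-u)}.$$

Fix $t\le u\le v$ and let $h=v-u$. The policy $\pi_{v+1}$ is a mixture of $\pi_{u+1}$ and the policies $\tilde\pi_j$ with $u<j\le v$. The latter have total weight at most $\omega h$. We have $\pi_{u+1}U_v\ge V_u-\beta_t\phi(h)$. Since $\tilde\pi_j$ is greedy for $Q_j$, we also have

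$$\tilde\pi_jU_v\ge\pi_{u+1}U_j-2\delta-\beta_t\phi(v-j)\ge V_u-2\delta-\beta_t(\phi(h)+1).$$

Hence $V_u-V_v\le\beta_t(\phi(h)+\omega h)+2\delta$.

Note that $\gamma(\phi(h)+\omega h)\le(1-\frac1{2H})\phi(h)$. For fixed $h$, the vector $E_u=U_u-U_{u+h}$ therefore obeys

$$E_{u+1}\le(I-\alpha D)E_u+\alpha D\big[(1-\tfrac1{2H})\beta_t\phi(h)+4\delta\big]\mathbf 1\qquad(u\ge t).$$

It follows that $\beta_{t+\lceil1/(\alpha d)\rceil}\le(1-\frac1{4H})\beta_t+4\delta$. After $\lceil HL^2\rceil$ such periods, $\beta_t\le CH\delta$.

**Step 2: Convergence.** From then on, let $e_t=\max_{u\ge t}\|(Q^*-U_u)^+\|$ and $k=\lceil L^2/\omega\rceil$. For $t\le j\le v$,

$$\tilde\pi_jU_v\ge V^*-e_t-2\delta-\beta_t\phi(v-j).$$

Average this over $j$ with the actor's weights, using $\sum_{h\ge0}\omega(1-\omega)^h\phi(h)\le1+2H$. For $v\ge t+k$, the times before $t$ have negligible weight, so $V_v\ge V^*-e_t-CH^2\delta$. The recursion for $U$ now gives

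$$e_{t+k+\lceil1/(\alpha d)\rceil}\le(1-\tfrac1{2H})e_t+CH^2\delta.$$

After $\lceil HL^2\rceil$ such periods, $e_t\le CH^3\delta$.

In the other direction, $\mathcal H_{\pi_{t+1}}Q_t-Q^*\le\gamma\|(U_t-Q^*)^+\|+\delta$. This gives $U_t\le Q^*+CH\delta$ within the same time. Every later greedy policy therefore satisfies $\|V^*-\tilde\pi_tQ^*\|\le CH^3\delta$. After $k$ further steps, so does $\pi_t$. ∎

*Proof of Theorem 3.* Define $U$ by the recursion in Proposition 4, with $U_{t_0}=Q_{t_0}$. Put $R_u=\mathcal H_{\pi_{u+1}}Q_u-Q_u$. Then

$$Q_t-U_t=\alpha\sum_{u=t_0}^{t-1}(I-\alpha D)^{t-1-u}\big[\xi_u+(J_u-D)R_u\big].$$

By (6), each coordinate of the martingale part has predictable variation at most $CmH^2\alpha$. Since $\omega\le\alpha$, the increments of $R_u$ are $\preceq\alpha$, so (6) also applies to the second part. If $\|R_u\|\le r$ on $[t_0,T]$, then w.o.p. Proposition 4 applies with

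$$\delta=CLH\sqrt{m\alpha}+\Lambda^C\alpha^{1/4}r.$$

Its conclusion takes effect within $CT/L\le T/4$ steps and implies $\|R_t\|\le CH^3\delta$.

Apply this argument from $t_0=0$, $\lfloor T/3\rfloor$ and $\lfloor2T/3\rfloor$ in turn, starting with $r=2H$. The three applications give $\delta\preceq\alpha^{1/4}$, then $\delta\preceq\alpha^{1/2}$, and finally $\delta\le CLH\sqrt{m\alpha}$. Therefore, w.o.p.,

$$\|Q^*-Q^{\pi_T}\|\le H\|V^*-\pi_TQ^*\|\le CLH^5\sqrt{m\alpha}.$$

The failure event contributes a negligible amount to the expectation, and substituting $\alpha$ completes the proof. ∎
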